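# A Short Proof of False Discovery Control for Thousands of Alpha Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Giglio, Liao and Xiu (2021, Internet Appendix, Theorem A.3) show that the Benjamini–Hochberg procedure, with or without screening, controls false discoveries among estimated alphas. We give a short, self-contained proof of all four parts of that theorem in all five of its factor scenarios. One exact identity replaces the case-by-case eigenvector expansions, and a Lindeberg swap replaces moderate deviation theory. The extra condition imposed there for screening is not needed.

**Contents**

A Asymptotic Theory: A.1 Technical Assumptions; A.2 Main Theoretical Results

B Technical Proofs: B.1 Proof of Proposition A.1; B.2 Proof of Proposition A.2; B.3 Proof of Theorem A.1; B.4 Technical Lemma

# A Asymptotic Theory

We write GLX for the Internet Appendix of Giglio, Liao and Xiu (2021). Limits are taken as $N,T\to\infty$, and "w.p.a.1" means with probability approaching one. The constants $c,C>0$ may change from line to line. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Put $\ell=\log N$ and $\mathbb M=I_N-1_N1_N'/N$, and let $\Psi=1-\Phi$ be the standard normal upper tail.

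The excess returns of $N$ funds follow
$$r_t=\alpha+\beta(\lambda+v_t)+u_t,\qquad v_t=f_t-\mathbb Ef_t,\qquad t\le T.$$
There are $K_o$ observable factors $f_{o,t}$ and $K_l$ latent factors $f_{l,t}$. Both numbers are fixed, and either may be zero. The loadings $\beta=(\beta_o,\beta_l)$ and the premia $\lambda$ are nonrandom. The hypotheses to be tested are $\mathbb H_0^i:\alpha_i\le0$. Define
$$\Sigma_f=\operatorname{Cov}(f_t),\qquad w_t=1-v_t'\Sigma_f^{-1}\lambda,\qquad \sigma_i^2=\mathbb Eu_{it}^2w_t^2,\qquad S_\beta=\beta'\mathbb M\beta/N.$$

As in Theorem A.3 of GLX, the panel is balanced. Their separate theorems, including those on missing data and the bootstrap, are not treated here.

## A.1 Technical Assumptions

**Assumption A.1** (Sampling, moments and rates).

*(i) The pairs $(f_t,u_t)$ are i.i.d. and jointly independent of $\alpha$. Almost surely, $\mathbb E(u_t|f_t)=0$ and $\|\mathbb E(u_tu_t'|f_t)\|\le C$.*

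*(ii) $\mathbb E\|f_t\|^4+\max_i\mathbb Eu_{it}^8+\|\Sigma_f^{-1}\|+\|S_\beta^{-1}\|\le C$ and $\min_i\sigma_i\ge c$.*

*(iii) $\mathbb E\max_{i,t}u_{it}^4(1+\|f_t\|^4)\le B^4$ for a sequence $B\ge c$ with $B^2\ell^7=o(T)$.*

*(iv) $T\ell=o(N)$.*

Conditions (i)–(iii) follow from Assumptions A.2 and A.3 of GLX, and (iv) is the rate condition in their theorem. In particular, their bound on the absolute row sums of $\mathbb E(u_tu_t'|f_t)$ implies the spectral bound in (i). We do not use their conditions on fourth-order covariances, on distinct singular values, or on interchanging maxima and expectations.

**Assumption A.2** (Loadings and identification). *$\max_i\|\beta_i\|+\|\lambda\|\le C$, and $\|\mathbb M\alpha\|+\|\beta'\mathbb M\alpha\|=O_P(\sqrt N)$.*

The second bound holds, for instance, when the alphas are independent with a common mean and bounded variances. GLX work under these conditions without numbering them. All appear in the proof of their Proposition B.1, where $\lambda$ is fixed:

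- bounded loadings are used just after (B.22);
- $\|\alpha\|^2=O_P(N)$ is used in Step 1 of scenario (i);
- $\|\beta'\mathbb M\alpha\|=O_P(\sqrt N)$ is used in Step 3 of scenario (ii).

Their theorem has to be read with such an identification condition. Take one nontradable factor, independent standard normal shocks, and $\beta_i$ alternating between 1 and 2. Let half of the alphas equal 1 and the rest equal 5. Part (b) of the theorem would require rejecting every null. But $(\alpha-2\beta,\lambda+2)$ generates the same data with half of the nulls true, contradicting part (a) at any level below $1/2$.

**Assumption A.3** (Many detectable alphas). *For some $L_{NT}\to\infty$, the set $\mathcal H=\{i:\alpha_i\ge L_{NT}\sqrt{\ell/T}\}$ satisfies $|\mathcal H|\to\infty$ in probability.*

This is Assumption A.4 of GLX, which follows Liu and Shao (2014). The divergence may be arbitrarily slow.

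## A.2 Main Theoretical Results

The five scenarios of GLX differ in which factors are present, and in the set $D$ of factors whose premia are estimated from the cross section.

| Scenario | Factors | $D$ |
|---|---|---|
| (i) | observable | all factors |
| (ii) | latent | all factors |
| (iii) | observable and latent | all factors |
| (iv) | tradable observable, and latent | latent factors |
| (v) | tradable observable | empty |

A factor $k\notin D$ is tradable, meaning that $\lambda_k=\mathbb Ef_{kt}$. On a balanced panel, the five estimators are cases of one algorithm. (The missing-data correction in Algorithm A.1 of GLX is then zero.)

**Algorithm A.1.**

S1. Regress returns on a constant and $f_{o,t}$, obtaining slopes $\hat\beta_o$ and residual vectors $e_t$. Let the columns of $\hat\beta_l/\sqrt N$ be the leading $K_l$ orthonormal eigenvectors of $\sum_te_te_t'$. Stack $f_{o,t}-\bar f_o$ and $\hat\beta_l'e_t/N$ into $\hat v_t$, and put $\hat\Sigma=T^{-1}\sum_t\hat v_t\hat v_t'$.

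S2. Put $\hat\alpha=\bar r-\hat\beta\hat\lambda$, where $\hat\lambda_k=\bar f_k$ for $k\notin D$. The other premia come from cross-sectional least squares with an intercept, so they solve $\hat\beta_D'\mathbb M\hat\alpha=0$.

S3. With $\hat u_{it}=r_{it}-\bar r_i-\hat\beta_i'\hat v_t$ and $\hat w_t=1-\hat v_t'\hat\Sigma^{-1}\hat\lambda$, put
$$\hat\sigma_i^2=\frac1T\sum_t\hat u_{it}^2\hat w_t^2,\qquad t_i=\sqrt T\hat\alpha_i/\hat\sigma_i,\qquad p_i=\Psi(t_i).$$

### A.2.1 Expansion of the t-Statistics

Call a random vector $z\in\mathbb R^N$ *regular* if $\|\operatorname{Cov}(z)\|\le C$ and $z=\sum_{t\le T}y_t$, where the $y_t$ are i.i.d., centered, and satisfy $\max_i|y_{it}|\le\epsilon$ for a nonrandom $\epsilon=o(\ell^{-3})$.

**Proposition A.1.** *Suppose Assumptions A.1 and A.2 hold. In each scenario, w.p.a.1, $c\le\hat\sigma_i\le C$ for all $i$. Moreover, there is a regular vector $z$ with unit variances, independent of $\alpha$, such that*
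$$\max_i|z_i|=O_P(\sqrt\ell),\qquad \Delta:=\max_i\big|t_i-\sqrt T\alpha_i/\hat\sigma_i-z_i\big|=o_P(\ell^{-1/2}).$$

GLX derive their counterpart one scenario at a time. They expand the estimated eigenvectors as in Bai (2003) and bound the resulting terms separately. We instead use the projection of the true factors as the basis of the estimated factor space. This gives the exact identity (B.6) in every scenario, and norm bounds then suffice.

The use of spectral norms and convenient rotations follows Bai and Ng (2020). A related use of Weyl's inequality appears in Barigozzi (2022), and centering the premia at $\lambda+\bar v$ goes back to Shanken (1992).

### A.2.2 Tail Counts

**Proposition A.2.** *Let $z$ be regular with unit variances, let $J\subseteq\{1,\dots,N\}$ be independent of $z$, and let $0\le\Delta=o_P(\ell^{-1/2})$. For each $\eta>0$ there is a nonnegative $\zeta=O_P(1)$ such that*
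$$|\{i\in J:z_i+\Delta\ge x\}|\le(1+\eta)|J|\Psi(x)+\zeta\qquad\text{for all }x\le2\sqrt\ell.$$

For the corresponding step, their (B.11), GLX refer to Liu and Shao (2014). That argument rests on Cramér-type theorems for self-normalized sums and on bivariate tail estimates. It also assumes that correlations are bounded away from $\pm1$.

We keep Liu and Shao's plan of applying Chebyshev's inequality on a grid, but first replace the indicator by a logistic function. The derivatives of this function are bounded by multiples of the function itself, so the swapping method of Lindeberg (1922) gives a *relative* error directly. Related stability properties of smooth test functions are used by Chernozhukov, Chetverikov and Kato (2013), and for relative errors by Kuchibhotla, Mukherjee and Banerjee (2021).

The Gaussian variance is then read off a Hermite expansion, a standard device for exceedance counts (Schwartzman and Lin, 2011; Delattre and Roquain, 2016). For exactly Gaussian statistics, Shang and Guo (2026) combine this device with a dyadic grid to obtain dimension-free FDR bounds.

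### A.2.3 FDR/FDP Control

Fix $\tau\in(0,1)$. For a set $\mathcal I$ of funds, let $\mathcal R$ be the largest $k\ge0$ such that at least $k$ of the $p_i$, $i\in\mathcal I$, are at most $\tau k/|\mathcal I|$. Reject $\mathbb H_0^i$ when $i\in\mathcal I$ and $p_i\le\tau\mathcal R/|\mathcal I|$. By maximality, there are exactly $\mathcal R$ rejections.

The B-H procedure of Benjamini and Hochberg (1995) takes $\mathcal I=\{1,\dots,N\}$. The screening procedure takes
$$\mathcal I=\hat{\mathcal I}=\{i:t_i>-\omega\sqrt\ell\},\qquad \omega=\log\log T.$$
If $\mathcal F$ true nulls are rejected, then $\mathrm{FDP}=\mathcal F/\max(\mathcal R,1)$ and $\mathrm{FDR}=\mathbb E\,\mathrm{FDP}$.

**Theorem A.1** (Theorem A.3 of GLX). *Under Assumptions A.1–A.3, the following hold in each of the five scenarios.*

*(a) Both procedures satisfy $\mathrm{FDP}\le\tau+o_P(1)$ and $\mathrm{FDR}\le\tau+o(1)$.*

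*(b) W.p.a.1, both procedures reject $\mathbb H_0^i$ for every $i\in\mathcal H$.*

*(c) If $\tau<1/2$ and $T\ge3$, the screening procedure rejects every null that B-H rejects. Hence it has at least as large an expected number of correct rejections, and at least as large a probability of rejecting all false nulls.*

*(d) W.p.a.1, $\alpha_i\le0$ for every $i\notin\hat{\mathcal I}$.*

For the screening half of (a), GLX also restrict the number of alphas near the screening cutoff. This restriction can be dropped because, w.p.a.1, no such fund is rejected. The same observation lets one argument cover both procedures. Our proof of (c) is theirs in condensed form.

Beyond elementary probability and linear algebra, the proofs use only Weyl's inequality, Bernstein's inequality and Mehler's formula. Each is stated where it is used.

# B Technical Proofs

Stochastic orders involving a fund index $i$ are uniform in $i\le N$. Matrices are inverted on events that hold w.p.a.1. Note that Assumption A.1(iii) implies $\ell^7=o(T)$.

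## B.1 Proof of Proposition A.1

*Proof.* Store each time series as a column **divided by $\sqrt T$**, so that inner products are sample averages. In this way $1,w_t,\hat w_t$ give the vectors $\iota,W,\hat W$. Likewise $r_t,u_t,\hat u_t,v_t,\hat v_t$ give the $T$-row matrices $R,U,\hat U,V,\hat V$. Write $U_i$ for the $i$th column of $U$, and $V^c=V-\iota\bar v'$ for the demeaned factors. The model reads
$$R=\iota(\alpha+\beta\lambda)'+V\beta'+U.$$
Put $\delta=N^{-1/2}+T^{-3/4}$. The rate conditions give $\delta=o((T\ell)^{-1/2})$.

**Step 1. Bound the noise.** By Chebyshev's inequality, $\bar v$ and $V'V-\Sigma_f$ are $O_P(T^{-1/2})$. Lemma B.1, applied with multipliers $1$ and $v_{kt}$, gives
$$\|U_i\|=O_P(1),\qquad \|U_i'(\iota,V)\|=O_P(\sqrt{\ell/T}).\tag{B.1}$$
Next, for any vector $b$ independent of $U$ with $\|b\|=O_P(\sqrt N)$,
$$\|Ub\|/N=O_P(\delta),\qquad \|U\|^2/N=O_P(\delta).\tag{B.2}$$
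The first bound follows from $\mathbb E(\|Ub\|^2|b)\le C\|b\|^2$.

For the second, split $UU'=(u_s'u_t/T)_{s,t}$ into its diagonal and off-diagonal parts. Since $\mathbb E\|u_t\|^8\le CN^4$, we have $\max_t\|u_t\|^2=O_P(NT^{1/4})$, so the diagonal part has norm $O_P(NT^{-3/4})$. The expected squared Frobenius norm of the off-diagonal part is at most $\operatorname{tr}[\operatorname{Cov}(u_t)^2]\le CN$.

**Step 2. Locate the estimated factor space.** Let $\hat P$ be the orthogonal projection onto the column space of $\hat V$. We claim that
$$\hat\beta=R'\hat V(\hat V'\hat V)^{-1},\qquad \|V^c-\hat PV\|=O_P(\delta).\tag{B.3}$$
Both statements are immediate if $K_l=0$. Otherwise, let $Q$ project onto the orthogonal complement of the columns of $(\iota,V_o)$. The residual matrix in S1 is $QR=QV_l\beta_l'+QU$. By (B.2),
$$QRR'Q/N=G+E,\qquad G=QV_l(\beta_l'\beta_l/N)V_l'Q,\qquad \|E\|=O_P(\delta).$$

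The matrix $\beta_l'\beta_l/N$ dominates a principal block of $S_\beta$. The matrix $V_l'QV_l$ is a Schur complement in $V^{c\prime}V^c=\Sigma_f+o_P(1)$. So, w.p.a.1, the eigenvalues of both are bounded away from zero. The same then holds for the $K_l$ nonzero eigenvalues of $G$.

Weyl's inequality says that adding the symmetric matrix $E$ moves each ordered eigenvalue by at most $\|E\|$. Hence $G+E$ has $K_l$ eigenvalues bounded away from zero, and the others lie in $[0,\|E\|]$.

By the singular value decomposition of $QR$, the columns of $\hat V_l=QR\hat\beta_l/N$ span the leading eigenspace, and $\hat\beta_l=R'\hat V_l(\hat V_l'\hat V_l)^{-1}$. These columns are orthogonal to $\iota$ and $V_o$, which proves the first claim.

Let $\Pi$ project onto the orthogonal complement of the leading eigenspace. Then $\|\Pi G\|\le\|\Pi(G+E)\|+\|E\|\le2\|E\|$. Therefore
$$\Pi QV_l=\Pi G\,V_l(V_l'QV_l)^{-1}(\beta_l'\beta_l/N)^{-1}$$
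has norm $O_P(\delta)$. Since $V^c-\hat PV=(0,\Pi QV_l)$, the second claim follows.

**Step 3. Choose the basis.** By (B.3), $\hat PV$ has full column rank w.p.a.1, so $\hat PV=\hat VH$ with $H$ invertible. Since $\hat PV_o=\hat V_o$, the first $K_o$ columns of $H$ are those of the identity.

Replace $(\hat V,\hat\beta,\hat\lambda)$ by $(\hat VH,\hat\beta(H')^{-1},H'\hat\lambda)$, and recompute $\hat\Sigma=\hat V'\hat V$. This leaves $\hat\alpha$, $\hat U$, $\hat W$ and $\hat\lambda_o$ unchanged. It also preserves the column spaces of $\hat\beta$ and $\hat\beta_l$. The equations in S2 and the first identity in (B.3) therefore still hold. So we may assume that
$$\hat V=\hat PV,\qquad \|\hat V-V^c\|=O_P(\delta),\qquad \hat\Sigma=\Sigma_f+O_P(T^{-1/2}).\tag{B.4}$$
Now $\iota'\hat V=0$ and $V'\hat V=\hat\Sigma$, so that exactly
$$\hat\beta=\beta+U'\hat V\hat\Sigma^{-1}.\tag{B.5}$$
Put $d=\hat\lambda-\lambda-\bar v$ and $\tilde W=\iota-\hat V\hat\Sigma^{-1}(\lambda+\bar v)$. Since $\bar r=\alpha+\beta(\lambda+\bar v)+U'\iota$, we obtain
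$$\hat\alpha-\alpha=U'\hat W-\beta d=U'\tilde W-\hat\beta d.\tag{B.6}$$

**Step 4. Expand the alphas.** For $k\notin D$ we have $d_k=0$. For the other coordinates, the normal equations in S2 and (B.6) give
$$(\hat\beta_D'\mathbb M\hat\beta_D/N)\,d_D=\hat\beta_D'\mathbb M(\alpha+U'\tilde W)/N.$$
By (B.2) and (B.5), $\|\hat\beta-\beta\|=o_P(\sqrt N)$. The matrix on the left is thus a principal block of $S_\beta+o_P(1)$. Substituting (B.5) on the right, and using $\|\tilde W\|=O_P(1)$, (B.2) and Assumption A.2, we get
$$\|d\|\le O_P(1)\,\frac{\|\beta'\mathbb M\alpha\|+\|U\mathbb M\alpha\|+\|U\mathbb M\beta\|+\|U\|^2}{N}=O_P(\delta).$$
Hence $\hat\Sigma^{-1}\hat\lambda=\Sigma_f^{-1}\lambda+O_P(T^{-1/2})$. Together with (B.4), this shows that
$$\hat W-W=(\iota,V)\pi+\xi,\qquad \|\pi\|=O_P(T^{-1/2}),\quad \|\xi\|=O_P(\delta).\tag{B.7}$$
By (B.1), (B.6) and the boundedness of the loadings,
$$\hat\alpha_i-\alpha_i=U_i'W+O_P(\sqrt\ell/T+\delta)=U_i'W+o_P((T\ell)^{-1/2}).\tag{B.8}$$

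**Step 5. Studentize.** By (B.5),
$$\hat U_i-U_i=(V^c-\hat V)\beta_i-\iota\iota'U_i-\hat V\hat\Sigma^{-1}\hat V'U_i.$$
This has norm $O_P(\sqrt{\ell/T})$ by (B.1) and (B.4). From (B.7), $\|\hat W-W\|=O_P(T^{-1/2})$. Since $\mathbb Ew_t^4\le C$,
$$\max_t|\hat w_t|\le\max_t|w_t|+\sqrt T\|\hat W-W\|=O_P(T^{1/4}).$$
Let $s_i^2=T^{-1}\sum_tu_{it}^2w_t^2$. The triangle inequality gives
$$\begin{aligned}|\hat\sigma_i-s_i|&\le\max_t|\hat w_t|\,\|\hat U_i-U_i\|+\max_t|u_{it}|\,\|\hat W-W\|\\&=O_P(T^{-1/4}\sqrt\ell+BT^{-1/2})=o_P(1/\ell).\end{aligned}$$

Finally, apply Lemma B.1 with multiplier $w_t$. It yields a regular vector $z^0$, independent of $\alpha$, with $z_i^0=O_P(\sqrt\ell)$ and $\sqrt TU_i'W=z_i^0+O_P(1/\ell)$. It also shows that $s_i$ and $\operatorname{Var}(z_i^0)^{1/2}$ equal $\sigma_i+o_P(1/\ell)$, where $c\le\sigma_i\le C$. The same therefore holds for $\hat\sigma_i$.

The vector with entries $z_i=z_i^0/\operatorname{Var}(z_i^0)^{1/2}$ is again regular. By (B.8),
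$$\sqrt T(\hat\alpha_i-\alpha_i)/\hat\sigma_i=z_i\{1+o_P(1/\ell)\}+o_P(\ell^{-1/2})=z_i+o_P(\ell^{-1/2}).\qquad\square$$

## B.2 Proof of Proposition A.2

*Proof.* In Steps 1–3 we condition on $J$, and no constant depends on $J$ or $x$. We may assume $n=|J|\ge1$. Let $\Gamma=\operatorname{Cov}(z)$ and $Z\sim\mathcal N(0,\Gamma)$. Put
$$\theta=\ell^{2/3},\qquad \rho=\theta^3\epsilon=o(1/\ell),\qquad g(s)=\frac1{1+e^{-\theta s}}.$$
The identity $g'=\theta g(1-g)$ gives
$$|g^{(k)}|\le\theta^kg\quad(k=1,2,3),\qquad g(s+h)\le e^{\theta|h|}g(s).\tag{B.9}$$
Define the smoothed count and its Gaussian mean by
$$S(x)=\sum_{i\in J}g(z_i-x),\qquad m(x)=n\,\mathbb Eg(Z_1-x).$$

**Step 1. Swap to Gaussian summands.** For $s\in\mathbb R^N$, let $\varphi(s)$ be either $g(s_i-x)$ or $g(s_i-x)g(s_j-x)$, where $i=j$ is allowed. We show that
$$\mathbb E\varphi(z)=\{1+O(\rho)\}\,\mathbb E\varphi(Z).\tag{B.10}$$
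Take i.i.d. $\gamma_t\sim\mathcal N(0,\Gamma/T)$, independent of the $y_t$, and put $X_t=\sum_{s<t}\gamma_s+\sum_{s>t}y_s$. For $h\in\mathbb R^N$ write $|h|_*=|h_i|+|h_j|$. By (B.9), the second-order Taylor expansion of $\varphi(X_t+h)$ about $X_t$ has remainder at most
$$\theta^3|h|_*^3e^{\theta|h|_*}\varphi(X_t).$$
Since $1/T=\mathbb Ey_{it}^2\le\epsilon^2$ and $\theta\epsilon\to0$, both $h=y_t$ and $h=\gamma_t$ satisfy $\mathbb E|h|_*^3e^{\theta|h|_*}\le C\epsilon/T$. These two vectors are independent of $X_t$ and have the same mean and covariance. Hence
$$|\mathbb E\varphi(X_t+\gamma_t)-\mathbb E\varphi(X_t+y_t)|\le\frac{C\rho}T\,\mathbb E\varphi(X_t)\le\frac{C\rho e^{2\theta\epsilon}}T\,\mathbb E\varphi(X_t+y_t).$$
Each of the $T$ swaps thus multiplies the expectation by $1+O(\rho/T)$. This proves (B.10).

**Step 2. Bound the second moment.** Expand $g(\cdot-x)=\sum_{k\ge0}c_k\psi_k$ in the orthonormal Hermite polynomials. Mehler's formula states that $\mathbb E\psi_k(Z_i)\psi_{k'}(Z_j)=1\{k=k'\}(\Gamma_{ij})^k$.

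For every $k\ge1$ we have $\sum_{i,j\in J}(\Gamma_{ij})^k\le Cn$. For $k=1$ this follows from $\|\Gamma\|\le C$. For $k\ge2$ it follows from $|\Gamma_{ij}|\le1$ and $\sum_j(\Gamma_{ij})^2\le\|\Gamma\|^2$. Since $g^2\le g$,
$$\operatorname{Var}\sum_{i\in J}g(Z_i-x)=\sum_{k\ge1}c_k^2\sum_{i,j\in J}(\Gamma_{ij})^k\le Cn\,\mathbb Eg(Z_1-x)^2\le Cm(x).$$
Summing (B.10) over indices and over pairs gives $\mathbb ES\ge(1-C\rho)m$ and $\mathbb ES^2\le(1+C\rho)(m^2+Cm)$. Therefore
$$\mathbb E\{S(x)-m(x)\}^2\le C\{m(x)+\rho\,m(x)^2\}.\tag{B.11}$$

**Step 3. Make the bound uniform.** The function $m$ decreases continuously and strictly from $n$ to $0$. Fix $b\ge1$ and consider the levels $m_k=b(1+\eta)^k$, $k\ge0$. At most $C_\eta\ell$ of them lie below $n$. For each of these, choose $x_k$ with $m(x_k)=m_k$. By Chebyshev's inequality and (B.11),
$$\mathbb P\{S(x_k)>(1+\eta)m_k\text{ for some }k\}\le\frac C{\eta^2}\sum_{k:\,m_k<n}\Big(\frac1{m_k}+\rho\Big)\le C_\eta\Big(\frac1b+\rho\ell\Big).$$

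Suppose this event does not occur. Given any $x$, let $m_k$ be the lowest level that is at least $m(x)$. If $m_k<n$, then $S(x)\le S(x_k)\le(1+\eta)m_k$. Otherwise $S(x)\le n\le m_k$. In both cases $m_k\le(1+\eta)m(x)+b$. Since $b$ is arbitrary and $\rho\ell\to0$, we conclude that
$$\zeta_0:=\sup_x\,[S(x)-(1+\eta)^2m(x)]_+=O_P(1).$$

**Step 4. Remove the smoothing.** Put $\kappa=\Delta+\ell^{-3/5}=o_P(\ell^{-1/2})$. If $z_i+\Delta\ge x$, then $g(z_i-x+\kappa)\ge g(\ell^{-3/5})$, and the right side tends to one. So, for large $N$, the count in the proposition is at most $(1+\eta)S(x-\kappa)$.

The normal hazard rate at $s$ is at most $1+\max(s,0)$. Hence $\Psi(x-s)\le\Psi(x)e^{3\sqrt\ell|s|}$ for all real $s$ and all $x\le2\sqrt\ell$. Also, $g$ is the distribution function of $\Lambda/\theta$, where $\Lambda$ is standard logistic. Integrating over $\Lambda$ only,
$$m(x-\kappa)=n\,\mathbb E_\Lambda\Psi(x-\kappa+\Lambda/\theta)\le n\Psi(x)\,e^{3\sqrt\ell\,\kappa}\,\mathbb Ee^{3\ell^{-1/6}|\Lambda|}.$$
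The last two factors do not depend on $x$ and tend to one in probability. So, w.p.a.1, the count is at most $(1+\eta)^4n\Psi(x)+(1+\eta)\zeta_0$ for all $x\le2\sqrt\ell$. As $\eta$ is arbitrary, the proposition follows. $\square$

## B.3 Proof of Theorem A.1

*Proof.* By Proposition A.1, $t_i=\sqrt T\alpha_i/\hat\sigma_i+O_P(\sqrt\ell)$, with $c\le\hat\sigma_i\le C$ w.p.a.1. Since $\omega\to\infty$ and $L_{NT}\to\infty$, the following hold simultaneously w.p.a.1.

1. Every fund with $\alpha_i\ge-\sqrt{\omega\ell/T}$ has $t_i>-\omega\sqrt\ell$, and so belongs to $\hat{\mathcal I}$.
2. Every other fund has $t_i\le-\sqrt\ell$. Then $p_i>\tau$, and neither procedure rejects it.
3. Every fund in $\mathcal H$ has $t_i\ge2\sqrt\ell$, and so $p_i\le\Psi(2\sqrt\ell)\le N^{-2}\le\tau/N$.

**Parts (b) and (d).** Statement 1 gives (d). Any $i\in\mathcal I$ with $p_i\le\tau/N$ is rejected, so statements 1 and 3 give (b).

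**Part (a).** Consider either procedure, on the event that statements 1–3 hold and $\mathcal H$ is nonempty. The set
$$J=\{i:-\sqrt{\omega\ell/T}\le\alpha_i\le0\}$$
depends only on $\alpha$, so it is independent of $z$. By statement 1, $|J|\le|\mathcal I|$. By (b), $\mathcal R\ge|\mathcal H|\ge1$. The rejection threshold $\hat x=\Psi^{-1}(\tau\mathcal R/|\mathcal I|)$ is therefore at most $2\sqrt\ell$.

By statement 2, every falsely rejected fund lies in $J$. Since its alpha is nonpositive, it satisfies $z_i+\Delta\ge t_i\ge\hat x$. Proposition A.2 now gives
$$\mathcal F\le(1+\eta)|J|\frac{\tau\mathcal R}{|\mathcal I|}+\zeta,\qquad\text{and hence}\qquad \mathrm{FDP}\le(1+\eta)\tau+\frac{\zeta}{|\mathcal H|}.$$
Here $\zeta/|\mathcal H|=o_P(1)$ and $\eta$ is arbitrary, so $(\mathrm{FDP}-\tau)_+=o_P(1)$. Because $\mathrm{FDP}\le1$, bounded convergence gives $\mathrm{FDR}\le\tau+o(1)$.

**Part (c).** Suppose B-H makes $k\ge1$ rejections. Each rejected fund has $p_i\le\tau<1/2$, so $t_i>0$ and $i\in\hat{\mathcal I}$. These $k$ funds satisfy $p_i\le\tau k/N\le\tau k/|\hat{\mathcal I}|$. The screening procedure therefore has $\mathcal R\ge k$ and rejects all of them. Taking expectations gives both power comparisons. $\square$

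## B.4 Technical Lemma

**Lemma B.1.** *Suppose Assumption A.1 holds. Let $x_t=a(f_t)u_t$, where the scalar multiplier satisfies $|a(f)|\le C(1+\|f\|)$. Then $\mathbb Ex_{it}^2\le C$. Moreover, there is a regular vector $z$, depending only on $(f_t,u_t)_{t\le T}$, such that uniformly in $i$,*
$$z_i=O_P(\sqrt\ell),\qquad \frac1{\sqrt T}\sum_tx_{it}=z_i+O_P(1/\ell),$$
$$\operatorname{Var}(z_i)=\mathbb Ex_{it}^2+o(1/\ell),\qquad \frac1T\sum_tx_{it}^2=\mathbb Ex_{it}^2+o_P(1/\ell).$$

*Proof.* Conditioning on $f_t$ gives $\mathbb Ex_t=0$ and $\|\mathbb Ex_tx_t'\|\le C$. We truncate the whole vector at once. Let $A_t=\{\max_i|x_{it}|>B\sqrt\ell\}$, $q=\mathbb P(A_t)$ and $\tilde x_t=x_t1_{A_t^c}$. By independence and Markov's inequality,
$$1-e^{-Tq}\le\mathbb P\Big(\bigcup_tA_t\Big)\le C\ell^{-2}.$$
Thus $Tq=O(\ell^{-2})$, and w.p.a.1, $\tilde x_t=x_t$ for all $t$.

Put $y_t=(\tilde x_t-\mathbb E\tilde x_t)/\sqrt T$ and $z=\sum_ty_t$. Then $|y_{it}|\le\epsilon:=2B\sqrt{\ell/T}=o(\ell^{-3})$. In the positive semidefinite order, $\operatorname{Cov}(z)\preceq\mathbb E\tilde x_t\tilde x_t'\preceq\mathbb Ex_tx_t'$. So $z$ is regular.

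Hölder's inequality bounds the effect of truncation on the first two moments:
$$\sqrt T\,|\mathbb E\tilde x_{it}|=\sqrt T\,|\mathbb Ex_{it}1_{A_t}|\le C\sqrt{Tq}=O(1/\ell),$$
$$\mathbb Ex_{it}^21_{A_t}\le(\mathbb Eu_{it}^8)^{1/4}\{\mathbb Ea(f_t)^4\}^{1/2}q^{1/4}=O(T^{-1/4})=o(1/\ell).$$
These give the second and third displayed claims.

For the other two we use Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Chapter 2). Consider a sum of independent centered variables, each bounded by $b$ in absolute value, with total variance at most $s^2$. Its absolute value exceeds $2s\sqrt\ell+2b\ell$ with probability at most $2N^{-2}$. A union bound makes this uniform in $i$.

For $z_i$, take $b=\epsilon$ and $s=C$, which gives $z_i=O_P(\sqrt\ell)$. For $T^{-1}\sum_t(\tilde x_{it}^2-\mathbb E\tilde x_{it}^2)$, take $b=\epsilon^2$ and $s=C\epsilon$, which gives the order $O_P(\epsilon\sqrt\ell+\epsilon^2\ell)=o_P(1/\ell)$. Together with the truncation bounds, this proves the fourth claim. $\square$
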